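# Online Vertex Cover with Noisy Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online weighted vertex cover when each arriving vertex reports whether it belongs to a fixed optimal cover, and each report is flipped independently with probability $\eta=(1-\varepsilon)/2$. Lu, Ren, and Liu use this advice in their experiments, but their consistency bounds give no competitive ratio for it. Without advice, the optimal randomized ratio in general graphs is $2$. We prove that almost random bits lower it to $2-(\log(1/\varepsilon))^{-\Theta(1)}$, whatever the size and the weights of the graph. Ski rental and the one-sided bipartite model behave very differently: there the same bits improve the ratio $e/(e-1)$ by only $\varepsilon^{\Theta(1)}$. For small $\eta$, the optimal ratio is $1+\Theta(\sqrt\eta)$ in both graph models, and $1+\Theta(\eta)$ when there are no offline vertices. Our method also gives an advice-free ratio of $2-\Omega(1/\log^3 n)$ on $n$-vertex graphs.

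## Introduction

In online vertex cover, weighted vertices arrive together with their edges to earlier vertices. The algorithm must keep every edge covered and can never remove a vertex from its cover. The optimal randomized competitive ratio is $e/(e-1)$ when the graph is bipartite with one side given in advance (Wang and Wong 2015). In general graphs it is $2$ (Lu, Xiao, and Fang 2026).

Lu, Ren, and Liu (2026) attach one advice bit to each arrival. A bit $1$ recommends the new vertex, and a bit $0$ recommends its earlier neighbors. They recover the robustness–consistency tradeoffs of ski rental in both models, with consistency measured against the cover obtained by obeying every bit. To test their algorithms, they take the indicator vector of an optimal cover and flip each bit with probability $\eta$, the *replacement rate*.

Consistency gives no bound in this experiment. One flipped bit on a light vertex can recommend an arbitrarily heavy neighbor, so obeying the advice has unbounded expected ratio for every $\eta>0$. This leads to the following question:

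> *What is the best competitive ratio at replacement rate $\eta$, and does online vertex cover still behave like ski rental?*

**Our Contributions.** Write $\varepsilon=1-2\eta$.

1. Our main result is that the optimal ratio $\rho(\eta)$ in general graphs satisfies, as $\varepsilon\to0$,
$$2-O\!\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)\le\rho(\eta)\le 2-\Omega\!\left(\frac1{\log^3(1/\varepsilon)}\right)$$
(Theorems 3 and 4). Thus an advantage that is exponentially small in $\delta^{-1/3}$ suffices for ratio $2-\delta$.
2. In the bipartite model, and already for ski rental, the improvement over $e/(e-1)$ is $\Omega(\varepsilon)$ and $O(\varepsilon^{2/3})$ (Theorems 1 and 5).
3. An efficient algorithm has ratio $1+2\sqrt{\eta(1-\eta)}$ in general graphs, and $1+4\eta(1-\eta)$ when there are no offline vertices. In both cases the excess over $1$ is optimal up to a constant factor (Theorems 2 and 6).
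4. Without advice, the optimal randomized ratio on $n$-vertex graphs is $2-(\log n)^{-\Theta(1)}$ (Corollary 1).

The upper bounds in items 1 and 4 use the minimax theorem and do not give efficient algorithms. The exponents in items 1, 2, and 4 are not determined exactly.

**Our Techniques.** For the main result, we fix a prior on instances and track each vertex's posterior probability of belonging to the optimal cover. If these probabilities are often far from $1/2$ at arrival, a threshold rule beats $2$. Otherwise, a typical vertex is strongly correlated with only $O(1/\varepsilon^2)$ earlier online vertices, since a vote among more of them would predict its membership. We then cluster vertices by posterior correlation and leave a random collection of clusters unselected. The correlations change over time, but a martingale argument shows that a vertex conflicts with only $O(\log(1/\varepsilon))$ clusters in expectation.

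## Related Work

**Online Vertex Cover.** Wang and Wong (2015) introduced the water-filling algorithm for the bipartite model and obtained a fractional ratio of about $1.901$ in general graphs. Lu, Xiao, and Fang (2026) proved that this fractional ratio is optimal and that randomized integral algorithms cannot beat $2$. Their integral lower bound merges components in random orientations, and Theorem 4 uses a variant of that construction. Tang and Zhang (2026) proved a lower bound of $2$ under edge arrivals. Our two efficient algorithms modify those of Lu, Ren, and Liu (2026), the second by using the randomization of Pitt (1985).

**Independently Corrupted Predictions.** Noisy vertex labels have been studied offline for maximum cut (Cohen-Addad et al. 2024) and independent set (Braverman et al. 2024). Aamand et al. (2025) obtain a $2-\Omega(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ approximation for offline vertex cover. In their model each vertex receives a fresh prediction from every incident edge, and the obstacle is running time. Here a vertex has at most one bit, and the obstacle is the unknown future. Emek et al. (2023) and Dallot et al. (2026) study other models of randomly unreliable online advice.

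**Minimax and Clustering.** Kesselheim et al. (2026) design fractional online algorithms by combining the minimax principle with the posterior of the offline optimum. We take the same viewpoint for an integral problem. Our clustering uses the exponential shifts of Miller, Peng, and Xu (2013), applied to distances that evolve as martingales.

## Preliminaries

**Bipartite and General Graphs.** The graph has offline vertices $U$, online vertices $V$, and weights $w_v\ge0$. There are no edges inside $U$. An arriving vertex $v\in V$ reveals its weight and its set $N(v)$ of earlier neighbors, including those in $U$. The *bipartite model* requires $N(v)\subseteq U$, and the *general model* has no such restriction. Ski rental is the case of a star with an offline center.

**Advice.** An instance consists of the weighted graph, the arrival order, and a hidden vertex cover $S$. All three are fixed before any randomness is drawn. Each $v\in V$ arrives with a bit $a_v$, which equals $\mathbf 1[v\in S]$ with probability $1-\eta$, independently of the other bits. Unless stated otherwise, $0<\eta<1/2$.

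**Performance Measures.** Let $C$ be the algorithm's final cover and $\mathrm{ALG}=w(C)$. An algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\,w(S)$ on every instance, where the expectation includes the noise. Our upper bounds hold for every cover $S$, and our lower bounds use optimal covers. We write $\rho(\eta)$, $\rho_B(\eta)$, and $\rho_0(\eta)$ for the optimal ratios in the general model, the bipartite model, and the general model with $U=\emptyset$.

We use the maximal inequality in the following form: a nonnegative martingale started at $x$ reaches $y>0$ or more with probability at most $x/y$.

## Online Bipartite Vertex Cover with Noisy Advice

**Algorithm Description.** We use Algorithm 1 of Lu, Ren, and Liu with different constants. Put $\alpha=1/(e-1)$, $c_1=2\alpha/3$, and $c_0=2c_1$. Each $u\in U$ has a level $y_u$, initially $0$. Draw one uniform $t\in[0,1]$. When $v$ arrives, find the largest $y\in[0,1]$ such that
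$$D(y):=\sum_{u\in N(v)}w_u(y-y_u)^+\le w_v(y+c_{a_v}).$$
Raise to $y$ every neighbor whose level is lower. Select $v$ if $y\le t$, and select $N(v)$ otherwise.

Given the bits, $v$ is selected with probability $1-y$, and an offline vertex with probability equal to its final level. By continuity, the displayed constraint is tight unless $y=1$.

**Competitive Analysis.**

**Theorem 1.** *This algorithm is $\left(1+\frac{1-\varepsilon/10}{e-1}\right)$-competitive in the bipartite model.*

*Proof.* An online vertex $v\in S$ pays for itself and for the increases it causes. This amounts to at most $w_v(1+c_{a_v})$, whose mean is $w_v(1+\alpha(1-\varepsilon/3))$. It covers all increases at offline vertices outside $S$. The offline vertices in $S$ cost at most $w(S\cap U)$.

It remains to pay for each online $v\notin S$. Its bit satisfies $\mathbb E[c_{a_v}]=c$, where $c=(2-\eta)c_1=\alpha(1+\varepsilon/3)$. Using the levels before the update, define
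$$g(x)=\frac{1-x}{x+c},\qquad \Gamma_v=\sum_{u\in N(v)}w_u\int_{y_u}^{\max\{y_u,y\}}g(x)\,dx.$$
We claim that $\mathbb E[w_v(1-y)-\Gamma_v]\le0$, conditionally on the earlier bits.

Let $x_a$ be the level chosen on bit $a$, and put $g_a=g(x_a)$. Then $x_1\le x_0$ and $g_1\ge g_0$. The claim is immediate if $x_1=1$. Otherwise, since $g$ is decreasing,
$$\Gamma_v\ge\begin{cases}w_v(x_1+c_1)g_1,&a_v=1,\\ w_v\big[(x_0+c_0)g_0+(x_1+c_1)(g_1-g_0)\big],&a_v=0.\end{cases}$$
The second line also holds when $x_0=1$, because then $g_0=0$. Using $1-x_a=(x_a+c)g_a$, we obtain
$$\begin{aligned}\mathbb E[w_v(1-y)-\Gamma_v]&\le w_v\big[\eta(c-c_1)g_1+(1-\eta)\big((c-c_0)g_0-c_1(g_1-g_0)\big)\big]\\&=-w_v(1-\eta)^2c_1(g_1-g_0)\le0.\end{aligned}$$

All neighbors of such vertices lie in $S$, so $\sum_{v\in V\setminus S}\Gamma_v\le w(S\cap U)\int_0^1g$. Finally, $\int_0^1\frac{1-x}{x+\alpha}\,dx=\alpha$ gives
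$$\int_0^1g\le\alpha\,\frac{1+\alpha}{1+c}\le\alpha(1-\varepsilon/10).$$
Adding the three costs proves the theorem. ∎

## Online Vertex Cover with Noisy Advice

**Algorithm Description.** Select and discard vertices of weight zero. Put $s=\sqrt{(1-\eta)/\eta}$. Give each remaining vertex a rate $\kappa_v$, equal to $s$ if $a_v=1$, to $1/s$ if $a_v=0$, and to $1$ if $v$ is offline. Independently draw an exponential threshold $T_v$ with mean $w_v/\kappa_v$.

Every vertex starts with load $\ell(v)=0$. Process the new edges in a fixed order. On an uncovered edge, raise both loads equally until one endpoint reaches its threshold, and select that endpoint.

**Competitive Analysis.**

**Theorem 2.** *Let $B=2\sqrt{\eta(1-\eta)}$. This algorithm is $(1+B)$-competitive in the general model, and $(1+B^2)$-competitive when $U=\emptyset$.*

*Proof.* An online vertex has $\mathbb E[\kappa_v]=B$ if $v\notin S$, and $\mathbb E[1/\kappa_v]=B$ if $v\in S$. Since $\kappa$ is increasing and $e^{-\kappa x/w_v}$ is decreasing in $\kappa$, the density of $T_v$ satisfies
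$$\mathbb E\left[\frac{\kappa_v}{w_v}e^{-\kappa_vx/w_v}\right]\le\frac{\mathbb E[\kappa_v]}{w_v}\Pr[T_v>x].$$
Fix all other thresholds, and let $L$ be the load that $v$ would receive if $T_v=\infty$. Then $v$ is selected exactly when $T_v\le L$, and its final load is $\min\{T_v,L\}$. Integrating over $[0,L]$ and averaging over the other thresholds gives
$$\mathbb E[w(C\setminus S)]\le\sum_{v\notin S}\mathbb E[\kappa_v]\,\mathbb E[\ell(v)].$$

Each load increase at $v\notin S$ is shared with a neighbor $u\in S$, to which we charge it. If $u$ is offline, the coefficient $\mathbb E[\kappa_v]$ is $B$, and $\mathbb E[\ell(u)]\le w_u$. If $u$ is online, then $\mathbb E[\ell(u)]\le\mathbb E[T_u]=Bw_u$. The coefficient is then at most $1$, and it equals $B$ when $U=\emptyset$. Adding $w(C\cap S)\le w(S)$ proves both bounds. ∎

**Remark 1.** Algorithm 2 of Lu, Ren, and Liu has ratio above $2$ for every $\eta>0$ and every value $\lambda\in(0,1)$ of its parameter. Take an offline center of weight $1$ and vanishingly light leaves that form $S$. Put $\kappa=1-\eta+\eta/\lambda>1$. That algorithm selects leaves of total weight about $1/\kappa$ and then selects the center. Ending the input just after this weight gives a ratio tending to $1+\kappa$.

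## Online Vertex Cover with Almost Random Advice

For small $\varepsilon$, Theorem 2 improves on $2$ by about $\varepsilon^2/2$. We now prove a much larger improvement. Without optimizing constants, set
$$n_0=\left\lceil\frac{64}{\varepsilon^2}\right\rceil,\quad K=2+\ln(2n_0),\quad\theta=\frac1{128K},\quad p=\frac1{256K},\quad\delta=\frac{\theta p^2}{2^{16}}=\frac{2^{-39}}{K^3}.$$
In this section each instance may have its own hidden replacement rate, at most $\eta$. We start with a standard reduction, proved in the supplementary material.

**Lemma 1.** *Suppose that for every finitely supported prior on a family of instances, some online algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\rho\,\mathbb E[w(S)]$. Then one randomized algorithm is $\rho$-competitive on the whole family.*

Fix such a prior. Treat the offline vertices as initial arrivals without bits. Pad all instances to a common length $n$ with isolated vertices of weight zero. Name the vertices $1,\dots,n$, so that $v$ arrives at time $v$.

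Let $\mathcal G_t$ be the information in the first $t$ arrivals, **excluding the advice**. Let $\mathcal G_{n+1}$ also reveal $S$. Put $\sigma_v=1$ if $v\in S$, and $\sigma_v=-1$ otherwise. The *bias* of $u$ at time $t\ge u$ is the martingale
$$b_t(u)=\mathbb E[\sigma_u\mid\mathcal G_t].$$
We abbreviate the arrival bias $b_v(v)$ to $b_v$, and call $v$ *balanced* if $|b_v|\le\theta$. Since $S$ is a cover, every edge $uv$ revealed by time $t$ satisfies
$$b_t(u)+b_t(v)=2\Pr[\sigma_u=\sigma_v\mid\mathcal G_t]\ge0.\tag{1}$$

If $\mathbb E[w(S)]=0$, selecting all vertices of weight zero is feasible and free. Otherwise, scale the weights so that $2\,\mathbb E[w(S)]=1$. The *gain* of an algorithm is
$$1-\mathbb E[\mathrm{ALG}]=\mathbb E\sum_vw_v\gamma_v,\qquad\text{where }\gamma_v=1+\sigma_v-\mathbf 1[v\in C].$$

**Algorithm Description.** We show that one of three strategies has gain greater than $\delta$.

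- *Threshold$(x)$*, for some $x\in[0,1/2]$, selects the arriving vertex $v$ if $b_v\ge-x$. Otherwise it selects $N(v)$.
- *Informed* is Threshold$(0)$ with all biases conditioned on the revealed advice as well.
- *Cluster* is defined next.

A *center* is a pair $z=(j,s)$ consisting of an online vertex $j$ and a sign $s\in\{-1,1\}$. It is available from time $j$ on. Put
$$\sigma_z=s\sigma_j,\qquad d_t(v,z)=\Pr[\sigma_v\ne\sigma_z\mid\mathcal G_t].$$
Each center receives a *shift* $R_z=\min\{E_z,K\}$, where $E_z$ is exponential with mean $1$. Each center is also *active* with probability $p$. All these choices are independent of one another and of the instance.

The *leader* $z_v$ of an online vertex $v$ is the center available at time $v$ with the largest score
$$R_z-64K\,d_v(v,z),$$
with ties broken in a fixed order. The center $(v,1)$ has nonnegative score, so the leader does too. Hence
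$$d_v(v,z_v)\le1/64.\tag{2}$$
A balanced online vertex is *spared* if its leader is active and has shift at most $K-2$. A balanced offline vertex is spared with probability $p$, using its own independent coin. No other vertex is spared.

> **Cluster, on the arrival of $v$:**
> 1. Select every earlier vertex $u$ with $b_v(u)>\theta$.
> 2. If $v$ is spared or $b_v<-\theta$, select $N(v)$. Otherwise select $v$.

This always maintains a cover. For the analysis, we run Step 1 once more at time $n+1$, which can only lower the gain.

Say that $u$ is *evicted* if it is first selected in Step 2 of a later neighbor $v$. If $b_v<-\theta$, then by (1) Step 1 has already selected $N(v)$. So an evicting vertex $v$ is spared, and Step 1 together with (1) gives
$$-\theta\le b_v(u)\le\theta.\tag{3}$$

**Competitive Analysis.** Define a probability measure on $(-1,1]$ and two functions by
$$\mu(A)=\mathbb E\sum_vw_v(1+b_v)\mathbf 1[b_v\in A],\qquad F(x)=\mu((-1,-x)),\qquad\Lambda(x)=\int_0^x\frac{F(y)}{(1-y)^2}\,dy.$$
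Exchanging the order of integration gives
$$\Lambda(x)=\mathbb E\sum_vw_v|b_v|\,\mathbf 1[-x\le b_v<0]+\frac{x}{1-x}F(x).\tag{4}$$
We first show that if the threshold strategies fail, then arrival biases are mostly small.

**Lemma 2.** *If Threshold$(x)$ has gain at most $\delta$ for every $x\in[0,1/2]$, then*
$$\delta+\Lambda(\theta)\le4\sqrt{\delta\theta}\qquad\text{and}\qquad\mu([-\theta,\theta])\ge1-3\sqrt{\delta/\theta}.$$

*Proof.* Run Threshold$(x)$. If $b_v\ge-x$, then $\mathbb E[\gamma_v\mid\mathcal G_v]=b_v$. Otherwise, by (1), $v$ can be selected only when its bias exceeds $x$. The maximal inequality for $1+b_t(v)$ bounds the probability of this by $(1+b_v)/(1+x)$. In this case, therefore,
$$\mathbb E[\gamma_v\mid\mathcal G_v]\ge(1+b_v)\frac{x}{1+x}.$$
Summing and applying (4), the gain is at least
$$\mathbb E\sum_vw_v(b_v)^+-\Lambda(x)+\frac{2x}{1-x^2}F(x).\tag{5}$$

Let $H=\delta+\Lambda$, a continuous and piecewise smooth function. By (5), $F(x)\le H(x)(1-x^2)/(2x)$ for $0<x\le1/2$. Thus, except at finitely many points,
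$$H'(x)=\frac{F(x)}{(1-x)^2}\le H(x)\left(\frac1{2x}+\frac1{1-x}\right).$$
It follows that $(1-x)H(x)/\sqrt x$ is nonincreasing. Its value at $x=\delta$ is at most $2\sqrt\delta$, because $F\le1$. Since $\delta\le\theta$,
$$H(\theta)\le\frac{2\sqrt{\delta\theta}}{1-\theta}\le4\sqrt{\delta\theta},\qquad F(\theta)\le(1+\theta)\sqrt{\delta/\theta}.$$
Finally, (5) at $x=0$ gives $\mu((\theta,1])\le(1+\theta)\delta/\theta\le(1+\theta)\sqrt{\delta/\theta}$. The two tails sum to at most $3\sqrt{\delta/\theta}$. ∎

Call an online vertex $v$ *crowded* if at least $n_0$ centers available at time $v$ satisfy $d_v(v,z)\le1/64$. These centers belong to distinct vertices, since the distances to $(j,1)$ and $(j,-1)$ sum to $1$. The next lemma is the only place where the advice is used.

**Lemma 3.** *If Informed has gain at most $\delta$, then the balanced crowded vertices have expected total weight at most $4\delta$.*

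*Proof.* Condition on $\mathcal G_v$, with $v$ balanced and crowded, and fix $n_0$ centers witnessing this. Let $Z\in\{-1,1\}$ be the sign of $\sum s(2a_j-1)$, summed over these centers $(j,s)$, with ties broken arbitrarily.

By Markov's inequality, with probability at least $15/16$ at most a quarter of the centers have $\sigma_z\ne\sigma_v$. Given any such instance, $\sigma_v\sum s(2a_j-1)$ has mean at least $\varepsilon n_0/2$ and variance at most $n_0$. By Chebyshev's inequality, it is nonpositive with probability at most $4/(\varepsilon^2n_0)\le1/16$. Hence $\mathbb E[Z\sigma_v\mid\mathcal G_v]\ge3/4$.

Let $b'_v$ be the arrival bias conditioned also on the revealed advice. Then
$$\mathbb E\big[\,|b'_v|\,\big|\,\mathcal G_v\big]\ge\mathbb E[Zb'_v\mid\mathcal G_v]\ge\tfrac34,\qquad\mathbb E[b'_v\mid\mathcal G_v]=b_v\ge-\tfrac14.$$
So $\mathbb E[(b'_v)^+\mid\mathcal G_v]\ge1/4$. The derivation of (5) also applies to the filtration that includes the advice. At $x=0$, it shows that Informed has gain at least $\mathbb E\sum_vw_v(b'_v)^+$, and the lemma follows. ∎

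We next bound the number of clusters that can evict a given vertex. Call a center $z$ a *threat* to $u$ if $R_z\le K-2$ and $z=z_v$ for some later balanced neighbor $v$ of $u$ with $b_v(u)\le\theta$. The set of threats depends only on the instance and the shifts. For such a neighbor, (1) gives $\Pr[\sigma_v\ne-\sigma_u\mid\mathcal G_v]\le\theta$. Therefore every center $z'$ available at time $v$ satisfies
$$\big|d_v(v,z')-(1-d_v(u,z'))\big|\le\theta.\tag{6}$$

**Lemma 4.** *Conditionally on $\mathcal G_u$, the expected number of threats to $u$ is at most $e^2K$.*

*Proof.* We may assume $u<n$. For $u\le t\le n$ and centers available at time $t$, put
$$X_t(z)=R_z-64K(1-d_t(u,z)),\qquad Y_t(z)=\max\Big\{0,\ \max_{z'\ne z}X_t(z')\Big\}.$$
Call $z$ *dominant* at time $t>u$ if $X_t(z)\ge Y_t(z)+1$. At most one center is dominant at any time.

First we count the centers that are ever dominant. Fix all shifts. An observer starts at time $u$ holding a dummy center with $X_t\equiv0$. Whenever a center other than the held one is dominant, the observer switches to it. Each switch raises the held value by at least $1$. Apart from switches, the changes of the held value have conditional mean zero, because $d_t(u,z)$ is a martingale. The held value never exceeds $K$. So the expected number of switches is at most $K$, and the same bound holds for the number of centers that are ever dominant.

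Now we compare threats with dominant centers. If $z$ is a threat through $v$, then by (6) each score of $v$ differs from the corresponding value $X_v$ by at most $64K\theta=1/2$. The leader's score is maximal and nonnegative, so $X_v(z)\ge Y_v(z)-1$.

Fix $z$, the instance, and all shifts other than $R_z$. Let $a$ be the least nonnegative number such that setting $R_z=a$ gives $X_t(z)\ge Y_t(z)-1$ at some time $t>u$. For $z$ to be a threat, we need $a\le R_z\le K-2$. If $R_z\ge a+2$, then $z$ is dominant at some time. When $a>K-2$, the center is never a threat. Otherwise
$$\Pr[z\text{ is a threat}]\le e^{-a}=e^2\Pr[R_z\ge a+2]\le e^2\Pr[z\text{ is ever dominant}].$$
Averaging and summing over $z$ proves the lemma. ∎

**Lemma 5.** *Under Cluster, every balanced vertex $u$ satisfies*
$$\mathbb E\big[\gamma_u\mathbf 1[u\text{ is spared}]\,\big|\,\mathcal G_u\big]\ge\begin{cases}\theta p/16,&\text{if }u\text{ is not crowded},\\-\theta p/16,&\text{if }u\text{ is crowded}.\end{cases}$$

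*Proof.* All probabilities are conditional on $\mathcal G_u$. Let $q$ be the probability that $u$ is spared.

If $u$ is offline, then $q=p$. If $u$ is online and not crowded, fewer than $n_0$ centers lie within distance $1/64$, and by (2) its leader is among them. Each has shift above $K-2$ with probability $1/(2n_0)$. Hence $q\ge p/2$ whenever $u$ is not crowded.

Suppose that $u$ is spared and later evicted by $v$. By (3), $z_v$ is an active threat. There are two cases.

- *$u$ is offline, or $z_v\ne z_u$.* Given the instance and the shifts, each possible threat requires two independent coins of probability $p$ to succeed. By Lemma 4, this case has probability at most $e^2Kp^2\le p/32$.
- *$z_v=z_u=z$.* By (2) and (6), $d_v(u,z)\ge1-1/64-\theta\ge1/2$, whereas $d_u(u,z)\le1/64$. Fix the strategy's random choices, which determine $z_u$ and whether $u$ is spared. The maximal inequality for $d_t(u,z_u)$ shows that this case has probability at most $q/32$.

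Thus $\Pr[\text{spared and evicted}]\le(p+q)/32$.

The extra step at time $n+1$ ensures that $S\subseteq C$, so $\gamma_u=\sigma_u\mathbf 1[u\in C]$. By optional stopping, in expectation we may replace $\sigma_u$ by the bias of $u$ at the time it is selected. For a spared vertex, this bias exceeds $\theta$ if Step 1 selects it. By (3), it is at least $-\theta$ if the vertex is evicted. Moreover, Step 1 selects every spared vertex of $S$ that is not evicted. Being spared is independent of $\sigma_u$ given $\mathcal G_u$, so the expectation in the lemma is at least
$$\theta\big(\Pr[\text{spared},\,u\in S]-2\Pr[\text{spared and evicted}]\big)\ge\theta\left(q\,\frac{1-\theta}2-\frac{p+q}{16}\right)\ge\theta\left(\frac q4-\frac p{16}\right).$$
Use $q\ge p/2$ if $u$ is not crowded, and $q\ge0$ otherwise. ∎

**Theorem 3.** *For every $\eta=(1-\varepsilon)/2<1/2$, there is a randomized online algorithm for the general model with competitive ratio*
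$$2-\delta=2-\Omega\!\left(\frac1{\log^3(2/\varepsilon)}\right)$$
*at every replacement rate at most $\eta$.*

*Proof.* By Lemma 1, it suffices to find a strategy with gain greater than $\delta$ for the fixed prior. Suppose that Informed and all threshold strategies have gain at most $\delta$, and run Cluster.

A vertex with $b_v\ge-\theta$ that is not spared is selected on arrival. Its conditional expected value of $\gamma_v$ is $b_v\ge\min\{b_v,0\}$.

A vertex with $b_v<-\theta$ is selected only once its bias is at least $-\theta$. This has probability at most $(1+b_v)/(1-\theta)$, so
$$\mathbb E[\gamma_v\mid\mathcal G_v]\ge-(1+b_v)\frac{\theta}{1-\theta}.$$
By (4), the vertices that are not spared together contribute at least $-\Lambda(\theta)$ to the gain.

By Lemma 2, the expected weight $W$ of the balanced vertices satisfies
$$W\ge\frac{1-3\sqrt{\delta/\theta}}{1+\theta}\ge\frac34.$$
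By Lemmas 3 and 5, the spared vertices contribute at least $(W-8\delta)\theta p/16\ge\theta p/32$. Applying Lemma 2 again, Cluster has gain at least
$$\frac{\theta p}{32}-\Lambda(\theta)\ge\frac{\theta p}{32}-4\sqrt{\delta\theta}+\delta=\frac{\theta p}{64}+\delta>\delta.\qquad∎$$

**Remark 2.** The algorithm can also be made robust to adversarial bits. Theorem 2 of Lu, Ren, and Liu gives, for each $\lambda\in(0,1)$, an algorithm whose cost is at most $1+\lambda$ times that of the advised cover and at most $1+1/\lambda$ times the optimum. Give it bit $1$ exactly when our algorithm selects the arriving vertex, so that the advised cover is contained in ours. With $\lambda=\delta/4$, the ratio is at most $2-\delta/2$ under noise and $O(\log^3(2/\varepsilon))$ on arbitrary advice.

## Lower Bounds for Noisy Advice

The first two bounds use hard advice-free instances that are too small for weak advice to reveal much. The third uses graphs with at most three vertices. The proofs are in the supplementary material.

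**Theorem 4.** *For every integer $h\ge2$ and every $\varepsilon\in[0,1)$, every algorithm has ratio at least $2-3/h-\varepsilon h^{4h}$ on some unweighted instance with $U=\emptyset$ and at most $h^{4h}$ vertices. Consequently, as $\varepsilon\to0$,*
$$\rho(\eta)\ge\rho_0(\eta)\ge2-O\!\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right).$$

**Theorem 5.** *We have $\rho_B(\eta)\ge e/(e-1)-O(\varepsilon^{2/3})$, even on stars with an offline center.*

**Theorem 6.** *We have $\rho(\eta)\ge\rho_B(\eta)\ge1+(\sqrt\eta-\eta)/2$ and $\rho_0(\eta)\ge1+\eta$.*

**Corollary 1.** *Without advice, the optimal randomized ratio on graphs with at most $n$ vertices lies between $2-O(\log\log n/\log n)$ and $2-\Omega(1/\log^3n)$.*

*Proof.* At $\eta=1/2$, the algorithm can generate the bits itself. The lower bound is Theorem 4 with $\varepsilon=0$. For the upper bound, repeat the proof of Theorem 3 with $n_0=n+1$. No vertex is crowded, so Lemma 3 is not needed. ∎

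## Conclusion

Under independent noise, online vertex cover in general graphs no longer behaves like ski rental. Accurate bits give ratio $1+\Theta(\sqrt\eta)$ in both problems. Almost random bits give an improvement that is polynomial in $\varepsilon$ for ski rental, but inverse polylogarithmic in $1/\varepsilon$ for general graphs.

The exact power of the logarithm, between $1$ and $3$, remains open. So does the power of $\varepsilon$ in the bipartite model. It would also be useful to have an efficient algorithm with the guarantee of Theorem 3.

## Supplementary Material

**Proof of Lemma 1.** A deterministic algorithm assigns to each finite history a cover of the revealed graph, and these covers grow along extensions of a history. Such assignments form a closed subset $\mathcal D$ of a product of finite sets, so $\mathcal D$ is compact. A strategy defined on the support of a prior extends to all histories by selecting every vertex once the history leaves that support.

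On a fixed instance, the cost averaged over the bits depends on finitely many coordinates, so it is continuous on $\mathcal D$. For any finite subfamily, apply the finite minimax theorem to the payoff $\mathbb E[\mathrm{ALG}]-\rho\,w(S)$. It gives a distribution on $\mathcal D$ that is $\rho$-competitive on the subfamily. The Radon probability measures on $\mathcal D$ form a weak-$*$ compact set, and each instance imposes a closed constraint on it. The finite intersection property gives one measure satisfying all constraints. ∎

**Proof of Theorem 4.** Put $m=h^4$. Take a complete $m$-ary tree with levels $0,\dots,h-1$, numbered from the leaves. A node at level $j$ holds two groups of $m^j$ unit-weight vertices. Independently at each node, give the first group a uniform sign and the second group the opposite sign.

Join two vertices if their signs differ and their nodes are equal or one is an ancestor of the other. Reveal the vertices level by level in a fixed order, without their signs. The positive vertices form a cover $S$ of size $hm^{h-1}$. It is optimal because the graph has a perfect matching. The number of vertices is $n=2hm^{h-1}\le h^{4h}$.

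First suppose that the bits are uniform and independent of the instance. Fix them and the algorithm's coins. For a node $x$ at level $j$, consider the vertices in its subtree that are unselected when level $j$ is complete. Let their number be $A_xm^j$, and let the sum of their signs be $D_xm^j$. At least one group at every node is fully selected, so $|D_x|\le A_x\le j+1\le h$.

For $j\ge1$, let $\bar A$ and $\bar D$ be the averages over the children of $x$. Flipping all signs in one child's subtree preserves both the distribution and the graph revealed through level $j-1$. It negates that child's value of $D$ and leaves the others unchanged. These values are therefore centered and uncorrelated, and
$$\mathbb E|\bar D|\le h/\sqrt m=1/h.$$

If both groups at $x$ are fully selected, then $A_x\le\bar A$. Otherwise all unselected vertices in the subtree have the same sign, so $A_x\le1+(\bar A+|\bar D|)/2$. In both cases,
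$$(A_x-2)^+\le(\bar A-2)^++|\bar D|/2.$$
Convexity and induction give $\mathbb E(A_x-2)^+\le j/(2h)$. At the root, $\mathbb E A_x\le3$, and hence $\mathbb E[\mathrm{ALG}]\ge(2-3/h)\,w(S)$.

On each instance, the actual bits are within total variation distance $n\varepsilon/2$ of uniform bits. The cost always lies in $[0,2w(S)]$, so the ratio drops by at most $n\varepsilon$. This proves the first claim. For the second, take the largest $h$ with $h^{4h+1}\le1/\varepsilon$, which gives ratio at least $2-4/h$. ∎

**Proof of Theorem 5.** We perturb the classical ski rental bound (Karlin et al. 1994). The center has weight $1$, and each leaf has weight $1/k$, where $k\ge2$. An instance has either $j\le k$ leaves, which form $S$, or $2k$ leaves, with $S$ consisting of the center.

Run a $\rho$-competitive algorithm on uniform bits. Each actual bit has relative entropy at most $\varepsilon^2$ with respect to a uniform bit. By Pinsker's inequality, the total variation distance is at most $\varepsilon\sqrt k$. Costs are at most $3$, so expected costs change by at most $\Delta=3\varepsilon\sqrt k$.

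Let $y_j$ be the probability, under uniform bits, that the center is selected by the end of step $j$. Put $Y_j=\frac1k\sum_{i\le j}y_i$. Then
$$y_j+j/k-Y_j\le\rho j/k+\Delta\quad(1\le j\le k),\qquad 2-Y_k\le\rho+\Delta.$$
The last inequality holds because, on the long instance, the first $k$ leaves cost at least $1-Y_k$ in expectation and covering the remaining edges costs at least $1$.

With $q=1-1/k$, induction on the first family of inequalities gives
$$Y_j\le(\rho-1+\Delta)(q^{-j}-1)-(\rho-1)j/k.$$
Substituting this at $j=k$ into the last inequality yields
$$1\le(\rho-1)(q^{-k}-1)+\Delta q^{-k}.$$
Since $q^{-k}=e+O(1/k)$, we get $\rho\ge e/(e-1)-O(1/k+\varepsilon\sqrt k)$. Take $k=\lceil\varepsilon^{-2/3}\rceil$. ∎

**Proof of Theorem 6.** Let $u$ be offline with weight $W=\eta^{-1/2}$, and let a neighbor $v$ of weight $1$ arrive. Let $q$ be the probability that $u$ is selected by the end of this step, given $a_v=0$.

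If the input ends here and $S=\{v\}$, the ratio is at least
$$1+\eta q(W-1)=1+q(\sqrt\eta-\eta).$$
If a second neighbor of weight $2W$ arrives and $S=\{u\}$, the ratio is at least
$$1+(1-\eta)(1-q)/W\ge1+(1-q)(\sqrt\eta-\eta).$$
Averaging these two bounds proves the first claim.

For the second, reveal two adjacent online vertices of weight $1$, and let $S$ consist of a uniformly random one of them. Then attach a vertex of weight $2$ to the member of $S$. The algorithm must select one of the first two vertices before this last arrival. Any guess of $S$ from the first two bits is wrong with probability at least $\eta^2+\eta(1-\eta)=\eta$. A wrong selection forces total cost at least $2$, while $w(S)=1$. ∎
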